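# SHARP PROBABILITY BOUNDS FOR THE INDEX OF PROXIMITY IN LINEAR REGRESSION WITH AN ARBITRARY DESIGN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation estimates of the generalized cross-validation function are used when an index of proximity is close to one. We bound the distribution of this index for every nonzero design matrix with at least three rows and three columns, assuming Gaussian white noise and a regression vector distributed uniformly on a sphere. The bound depends on the design through one ratio of traces. At confidence levels of 90% and above, it is asymptotically attained by equicorrelated designs as the number of covariates grows. The index tends to one in probability if and only if the ratio of traces does. A second bound, suited to designs with a dominant eigenvalue, strengthens a theorem of Koukouvinos, Jbilou, Mitrouli and Turek and removes its remainder term and its condition on the variances.

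**Key words.** Penalized least squares, Generalized cross-validation, Index of proximity, Gaussian quadratic forms.

**AMS subject classifications.** 15A18, 60E15, 62J07.

## 1. Introduction.

Consider the linear regression model $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times(d+1)}$ is the design matrix and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. When the columns of $X$ are correlated, $\beta$ is commonly estimated by minimizing
$$\|y-X\beta\|^2+\lambda\|\beta\|^2,$$
with the tuning parameter $\lambda$ selected by generalized cross-validation (GCV) [2]. Mitrouli and Roupa [7] proposed inexpensive extrapolation estimates of the GCV function. Their use is tied to the condition that a quantity $\rho\ge1$, the index of proximity, is close to one.

This condition was analyzed in [4, 5] for covariates with a common variance and correlation. The closest work to ours is that of Koukouvinos, Jbilou, Mitrouli and Turek [3]. They consider a model with intercept, covariates with variances $\sigma_j^2$ and correlation $1-\delta$, and a vector $\beta$ chosen at random on a sphere of radius $R$. Put $S=\sum_j\sigma_j^2$ and $q=n/((n-1)S)$. Theorem 4.1 and Remark 4.2 of [3] state that, for $q\le2$, one has $\rho\le1+a+\mathcal O(\delta)$ with probability at least
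$$P_0(a)=\frac2\pi\operatorname{arccot}\left(|1-q|\sqrt{\frac{2q}a}\right)\left(1-\sqrt{\frac{4d\sigma^2}{\pi aR^2S}}\right).\tag{1.1}$$
(We include the absolute value that appears in their proof.) The remainder is not quantified, and the derivation neglects some noise terms and replaces others by their means. Further estimates of the underlying quadratic forms were developed in [1, 6], but we know of no later improvement of (1.1).

The present work treats every nonzero design with $d\ge2$ and $n\ge3$, for $\beta$ uniform on a sphere. Let $\bar\rho$ be the ratio of traces in Definition 2.2, and let $F$ be the $\chi_1^2$ distribution function. Our main result, Theorem 4.1, is
$$\mathbb P(\rho>1+a)\le\max\{F(t),\,2\pi t\},\qquad t=\frac{d+1}{d-1}\cdot\frac{\bar\rho-1}a .$$
The right-hand side equals $F(t)$ whenever $F(t)\le0.1$. In that range it is the exact worst case over all designs in the limit $d\to\infty$ (Theorem 5.4). We also prove that $\bar\rho\to1$ is necessary and sufficient for $\rho\to1$ in probability (Theorem 4.5). Finally, Theorem 5.1 gives a bound of the same form as (1.1) that holds at every correlation. For $d\ge3$ and $\delta\to0$, it guarantees the probability (1.1) with a tolerance arbitrarily close to $a/2$ in place of $a$.

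The reduction by the singular value decomposition comes from [3, 4, 5], and the polar angle in Section 5 is used as in [3]. Our main external tool is an extremal inequality of Roosta-Khorasani, Székely and Ascher [9], which continues work of Székely and Bakirov [11].

Section 2 recalls the GCV estimate and fixes the model. Section 3 contains algebraic properties of the index. Section 4 proves the main theorem and its converse. Section 5 treats designs with a dominant eigenvalue, including the model with intercept, and establishes sharpness. Section 6 compares the results with published simulations, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\operatorname{Tr}$ is the trace, $x_+=\max\{x,0\}$ and $p=d+1$. The symbols $g_1,g_2,\dots$ denote independent standard normal variables, so that $F(t)=\mathbb P(g_1^2\le t)$.

## 2. The GCV function and its extrapolation estimate.

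Let $B=XX^T+\lambda I_n$. For $\lambda>0$, the GCV function can be written as $y^TB^{-2}y/(\operatorname{Tr}B^{-1})^2$; see [8].

**Definition 2.1.** For $\lambda\ge0$, put $c_k=y^TB^ky$ for $k=0,1,2$. The *index of proximity* is $\rho=c_0c_2/c_1^2$.

When $\rho$ is close to one, the estimate of $y^TB^{-2}y$ proposed in [7] is $(\rho c_0)^3/c_1^2$.

The following assumptions are in force in the rest of the paper. The matrix $X\in\mathbb R^{n\times p}$ is fixed and nonzero, with $n,p\ge3$. The vector $\beta$ is uniform on the sphere of radius $R>0$ in $\mathbb R^p$. The error $\epsilon\sim\mathcal N(0,\sigma^2I_n)$, with $\sigma>0$, is independent of $\beta$. For a random design independent of $(\beta,\epsilon)$, the bounds apply conditionally on $X$.

**Definition 2.2.** The *trace index* of the model is $\bar\rho=\bar c_0\bar c_2/\bar c_1^{\,2}$, where
$$\bar c_k=\mathbb Ec_k=\operatorname{Tr}\left[\left(\frac{R^2}pXX^T+\sigma^2I_n\right)B^k\right].$$

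Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $XX^T$, and put $b_j=\mu_j+\lambda$. Take a singular value decomposition $X=UDV^T$ and set $w=U^Ty$. Then $w=RDu+\sigma e$, where $u$ is uniform on the unit sphere of $\mathbb R^p$ and $e\sim\mathcal N(0,I_n)$ is independent of $u$. With the convention $u_j=0$ for $j>p$, we have
$$w_j=R\sqrt{\mu_j}\,u_j+\sigma e_j,\qquad v_j:=\mathbb Ew_j^2=\frac{R^2\mu_j}p+\sigma^2 .$$
Moreover, $c_k=\sum_jb_j^kw_j^2$, $\bar c_k=\sum_jb_j^kv_j$ and $v_1\ge\dots\ge v_n>0$.

## 3. The index of proximity.

For a vector $m$ of nonnegative weights, write $c_k[m]=\sum_jm_jb_j^k$. If $c_1[m]>0$, put $\rho[m]=c_0[m]c_2[m]/c_1[m]^2$. The weights $w_j^2$ give $\rho$, and the weights $v_j$ give $\bar\rho$.

**Proposition 3.1.** *We have*
$$\rho[m]-1=\frac{\sum_{i<j}(\mu_i-\mu_j)^2m_im_j}{c_1[m]^2}=\frac{c_2[m]}{c_1[m]^2}\,\min_{\tau\in\mathbb R}\sum_jm_j(1-\tau b_j)^2.\tag{3.1}$$
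*In particular, $\rho[m]$ is nonincreasing in $\lambda$.*

*Proof.* The first equality is Lagrange's identity; compare [3, Theorem 3.3]. The second holds because the minimum equals $c_0[m]-c_1[m]^2/c_2[m]$. In the middle expression only the denominator depends on $\lambda$, and it increases with $\lambda$. $\square$

**Proposition 3.2.** *If $m_1>0$, then for all $\lambda\ge0$,*
$$\rho[m]-1\le\frac1{m_1}\sum_{j\ge2}\left(1-\frac{\mu_j}{\mu_1}\right)^2m_j .$$

*Proof.* It suffices to consider $\lambda=0$. Take $\tau=1/\mu_1$ in (3.1), and use $c_2[m]\le\mu_1c_1[m]$ and $c_1[m]\ge\mu_1m_1$. $\square$

Under a condition on the largest eigenvalue, the quartic inequality $\rho>1+a$ can be reduced to a comparison of two quadratic forms.

**Proposition 3.3.** *Suppose that $b_1\bar c_1\le2\bar c_2$, and let $a=K(\bar\rho-1)$ with $K\ge1$. There are a nonrandom index set $I$ and nonrandom numbers $h_j\ge0$ such that the forms*
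$$Q_+=\sum_{j\in I}h_jw_j^2,\qquad Q_-=\sum_{j\notin I}h_jw_j^2\tag{3.2}$$
*satisfy $K\,\mathbb EQ_-\le\mathbb EQ_+$, and such that $\rho>1+a$ implies $Q_+<Q_-$.*

*Proof.* Let $\mathcal M=\prod_j[v_j,Kv_j]$. For $m\in\mathcal M$, put $x=c_1[m]/\bar c_1\ge1$. Then
$$c_2[m]-\bar c_2\le b_1(c_1[m]-\bar c_1)\le2\bar c_2(x-1).$$
Hence $c_2[m]/\bar c_2\le2x-1\le x^2$, that is, $c_2[m]/c_1[m]^2\le\bar c_2/\bar c_1^{\,2}$. The minimum in (3.1) is at most $K$ times its value at $m=v$. Therefore $\rho[m]\le1+a$ on $\mathcal M$.

Choose a compact interval $\Theta\subset(0,\infty)$ containing $\sqrt{c_2[m]/c_0[m]}$ for all $m\in\mathcal M$, and define
$$f(\theta,m)=\theta c_0[m]+\theta^{-1}c_2[m]-2\sqrt{1+a}\,c_1[m].$$
For each $m\in\mathcal M$,
$$\min_{\theta\in\Theta}f(\theta,m)=2c_1[m]\left(\sqrt{\rho[m]}-\sqrt{1+a}\right)\le0 .$$
The function $f$ is continuous, convex in $\theta$ and linear in $m$. By the minimax theorem [10], a single $\theta\in\Theta$ satisfies $f(\theta,m)\le0$ for all $m\in\mathcal M$.

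For this $\theta$, write $f(\theta,m)=\sum_jf_jm_j$, and set $I=\{j:f_j<0\}$ and $h_j=|f_j|$. Taking $m_j=v_j$ on $I$ and $m_j=Kv_j$ elsewhere gives $K\,\mathbb EQ_-\le\mathbb EQ_+$. Finally,
$$Q_--Q_+=\theta c_0+\theta^{-1}c_2-2\sqrt{1+a}\,c_1\ge2c_1\left(\sqrt\rho-\sqrt{1+a}\right),$$
which is positive when $\rho>1+a$. $\square$

## 4. Linear regression model with an arbitrary design.

**Theorem 4.1.** *Under the assumptions of Section 2, let $\lambda\ge0$, $a>0$ and*
$$t=\frac{d+1}{d-1}\cdot\frac{\bar\rho-1}a .$$
*Then*
$$\mathbb P(\rho>1+a)\le\max\{F(t),\,2\pi t\}.\tag{4.1}$$
*In particular, $\mathbb P(\rho>1+a)\le F(t)$ whenever $F(t)\le0.1$. If $b_1\bar c_1\le2\bar c_2$, the bound $F(t)$ holds for all $t\le1/6$.*

By Proposition 3.1, the theorem at $\lambda=0$ controls $\rho$ for all $\lambda\ge0$ simultaneously.

The proof needs three lemmas. The first uses the following case of [9, Theorem 2]: if $\xi_j\ge0$ are finitely many weights with sum one, then
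$$\mathbb P\Big(\sum_j\xi_jg_j^2<x\Big)\le F(x)\qquad(0\le x<1).\tag{4.2}$$
The vector $w$ is not Gaussian and its entries are dependent, so (4.2) does not apply to it directly.

**Lemma 4.2.** *Let $0<t\le1/6$, and let $Q_\pm$ be forms of the type (3.2) with $\frac p{p-2}\mathbb EQ_-\le t\,\mathbb EQ_+$. Then $\mathbb P(Q_+<Q_-)\le F(t)$.*

*Proof.* We may assume $\mathbb EQ_+>0$, since otherwise both forms vanish.

Let $\ell(x)=F(t)+F'(t)(x-t)$. As $F$ is concave, $\ell\ge F$ on $[0,\infty)$. The value $\ell(1)$ decreases with $t$, its derivative being $(1-t)F''(t)$. At $t=1/6$ it exceeds $0.31+\frac56\cdot0.89>1$. Thus $\ell\ge1$ on $[1,\infty)$, and (4.2) gives
$$\mathbb P\Big(\sum_j\xi_jg_j^2<x\Big)\le\ell(x)\qquad\text{for all }x\ge0.\tag{4.3}$$

Let $G$ be an $n\times p$ matrix of independent standard normal entries, independent of $g=(g_1,\dots,g_p)^T$, and put $u=g/\|g\|$. Given $u$, the vector $Gu$ has law $\mathcal N(0,I_n)$. Hence $w$ has the same law as $Mu$, where
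$$M=RD+\sigma G .$$
Denote the rows of $M$ by $M_j$, and set
$$H_+=\sum_{j\in I}h_jM_j^TM_j,\qquad H_-=\sum_{j\notin I}h_jM_j^TM_j,\qquad T_\pm=\operatorname{Tr}H_\pm .$$
By homogeneity, the event in question becomes $g^THg<0$, where $H=H_+-H_-$. We claim that
$$\mathbb P(g^THg<0\mid G)\le\ell(T_-/T_+).\tag{4.4}$$

This is trivial if $T_-\ge T_+$. Otherwise, let $N_+$ be the sum of the positive eigenvalues of $H$, and let $-N_-$ be the sum of the negative ones. Since $H\succeq-H_-$, we have $N_-\le T_-$. Also $N_+-N_-=T_+-T_->0$, and hence $N_-/N_+\le T_-/T_+$. After diagonalization, $g^THg=N_+Z-Y$. Here $Z$ is distributed as a sum in (4.3), and $Y\ge0$ is independent of $Z$ with mean $N_-$. The conditional probability is therefore at most $\mathbb E[\ell(Y/N_+)\mid G]=\ell(N_-/N_+)$. This proves (4.4).

It remains to average over $G$. The variables $T_+$ and $T_-$ involve disjoint sets of rows, so they are independent. Moreover, $\mathbb ET_-=p\,\mathbb EQ_-$. For $s\ge0$, the inequality $e^{-x}\le(1+2x/p)^{-p/2}$ gives
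$$\mathbb Ee^{-s\|M_j\|^2}=(1+2s\sigma^2)^{-p/2}\exp\left(-\frac{sR^2\mu_j}{1+2s\sigma^2}\right)\le(1+2sv_j)^{-p/2}.$$
It follows that
$$\mathbb ET_+^{-1}\le\int_0^\infty\prod_{j\in I}(1+2sh_jv_j)^{-p/2}\,ds\le\int_0^\infty(1+2s\,\mathbb EQ_+)^{-p/2}\,ds=\frac1{(p-2)\,\mathbb EQ_+}.$$
Thus $\mathbb E(T_-/T_+)\le t$. Since $\ell$ is affine and increasing, (4.4) yields the bound $\ell(t)=F(t)$. $\square$

The other two lemmas serve the case excluded from Proposition 3.3. From now on, put
$$\xi_j=\frac{b_jv_j}{\bar c_1},\qquad\Lambda=\int_0^\infty s\prod_j(1+2s\xi_j)^{-1/2}\,ds .$$

**Lemma 4.3.** *If $b_1\bar c_1>2\bar c_2$, then $\Lambda\le\sqrt2\,\pi$.*

*Proof.* Since $v_1$ is the largest of the $v_j$,
$$\sum_j\xi_j^2\le\frac{v_1\bar c_2}{\bar c_1^{\,2}}<\frac{\xi_1}2 .$$
Hence $\xi_1<1/2$. With $z=1-\xi_1=\sum_{j\ge2}\xi_j$, we obtain
$$\sum_{j\ge2}\xi_j^2\le\frac{\xi_1}2-\xi_1^2\le\frac{z^2}8,$$
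the last inequality being equivalent to $(1-3\xi_1)^2\ge0$.

The function $\psi(x)=x^{-1}\log(1+2sx)=\int_0^{2s}(1+x\tau)^{-1}d\tau$ is convex and decreasing. By Jensen's inequality,
$$\sum_{j\ge2}\log(1+2s\xi_j)=\sum_{j\ge2}\xi_j\psi(\xi_j)\ge z\,\psi(z/8)=8\log(1+sz/4).$$
Therefore $\Lambda\le A(\xi_1)$, where
$$A(x)=\int_0^\infty s\,(1+2sx)^{-1/2}\left(1+\frac{s(1-x)}4\right)^{-4}ds .$$
The integrand is log-convex in $x$, so $A$ is convex on $[0,1/2]$. At the endpoints, $A(0)=8/3$ and
$$A(1/2)\le\int_0^\infty s^{1/2}(1+s/8)^{-4}\,ds=8^{3/2}\,\frac{\Gamma(3/2)\Gamma(5/2)}{\Gamma(4)}=\sqrt2\,\pi.\qquad\square$$

**Lemma 4.4.** *If $\Lambda<\infty$, then $\mathbb E(\rho-1)\le\frac75\cdot\frac p{p-2}\,\Lambda\,(\bar\rho-1)$.*

*Proof.* Given $u$, the $w_l$ are independent normal variables. Thus, for $s\ge0$,
$$L_s:=\mathbb E[e^{-sc_1}\mid u]=\prod_l(1+2s\sigma^2b_l)^{-1/2}e^{-\theta_lu_l^2},\qquad\theta_l=\frac{sb_lR^2\mu_l}{1+2s\sigma^2b_l}.$$
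A random variable and a decreasing function of it have nonpositive covariance. Hence, for $i\ne j$,
$$\mathbb E[w_i^2w_j^2e^{-sc_1}\mid u]\le(R^2\mu_iu_i^2+\sigma^2)(R^2\mu_ju_j^2+\sigma^2)\,L_s.\tag{4.5}$$
Expanding the right-hand side produces monomials $u_J=\prod_{l\in J}u_l^2$, where $J\subseteq\{i,j\}\cap\{1,\dots,p\}$. Fix such a set $J$ and put $k=|J|$.

Under the probability measure with density $u_J/\mathbb Eu_J$, the vector $(u_1^2,\dots,u_p^2)$ has a Dirichlet law, with parameters $3/2$ on $J$ and $1/2$ elsewhere. Multiplying it by an independent $\chi^2_{p+2k}$ variable gives independent chi-square variables, each with at least one degree of freedom. Jensen's inequality in this multiplier, whose mean is $p+2k$, yields
$$\mathbb E\Big[u_J\,e^{-\sum_l\theta_lu_l^2}\Big]\le\mathbb Eu_J\prod_l\left(1+\frac{2\theta_l}{p+2k}\right)^{-1/2}.$$
Consequently,
$$\mathbb E[u_JL_s]\le\mathbb Eu_J\prod_l\left(1+\frac{2sp\,b_lv_l}{p+2k}\right)^{-1/2},$$
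and so
$$\int_0^\infty s\,\mathbb E[u_JL_s]\,ds\le\mathbb Eu_J\left(1+\frac{2k}p\right)^2\frac\Lambda{\bar c_1^{\,2}} .$$

For $k=0,1,2$, the number $p^k\,\mathbb Eu_J\,(1+2k/p)^2$ equals, respectively,
$$1,\qquad\frac{(p+2)^2}{p^2},\qquad\frac{(p+4)^2}{p(p+2)} .$$
The last is the largest. It is at most $\frac75\cdot\frac p{p-2}$, because this inequality reduces to $p^3-8p^2+80\ge0$, which holds for all $p\ge0$.

Multiply (4.5) by $s$, take expectations and integrate over $s>0$. Since $\int_0^\infty se^{-sc_1}ds=c_1^{-2}$, we get
$$\mathbb E\,\frac{w_i^2w_j^2}{c_1^2}\le\frac75\cdot\frac p{p-2}\,\Lambda\,\frac{v_iv_j}{\bar c_1^{\,2}} .$$
The first identity in (3.1) completes the proof. $\square$

*Proof of Theorem 4.1.* If $\bar\rho=1$, all the $\mu_j$ coincide and $\rho=1$. Assume $\bar\rho>1$. Assume also $t\le1/6$, since otherwise $2\pi t>1$.

If $b_1\bar c_1\le2\bar c_2$, apply Proposition 3.3 with
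$$K=\frac a{\bar\rho-1}=\frac p{(p-2)t}.$$
Lemma 4.2 then gives $\mathbb P(\rho>1+a)\le F(t)$.

If $b_1\bar c_1>2\bar c_2$, Markov's inequality and Lemmas 4.3 and 4.4 give
$$\mathbb P(\rho>1+a)\le\tfrac75\sqrt2\,\pi t\le2\pi t .$$

Finally, $F(t_0)=0.1$ for $t_0=0.01579\ldots$. By concavity, $F(t)/t\ge0.1/t_0>2\pi$ for $0<t\le t_0$. $\square$

The trace index also controls $\rho$ from below.

**Theorem 4.5.** *Under the assumptions of Section 2,*
$$\mathbb P\left(\rho-1\ge\frac{\bar\rho-1}{2100}\right)\ge\frac1{200}.$$
*Consequently, along any sequence of such models and tuning parameters $\lambda\ge0$, we have $\rho\to1$ in probability if and only if $\bar\rho\to1$.*

*Proof.* Let $W=\sum_{i<j}(\mu_i-\mu_j)^2w_i^2w_j^2$ and $\bar W=\sum_{i<j}(\mu_i-\mu_j)^2v_iv_j$. For distinct $i,j\le p$ we have $\mathbb Eu_i^2u_j^2=1/(p(p+2))$. Hence $\mathbb EW\ge\frac p{p+2}\bar W\ge\frac35\bar W$.

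The even mixed moments of $\sqrt p\,u$ do not exceed those of a standard normal vector. Thus $\mathbb Ew_j^4\le3v_j^2$, and $\mathbb Ew_i^4w_j^4\le9v_i^2v_j^2$ for $i\neq j$. Minkowski's inequality gives $\mathbb EW^2\le9\bar W^2$ and $\mathbb Ec_1^2\le3\bar c_1^{\,2}$. By the Paley–Zygmund and Markov inequalities,
$$\mathbb P\left(W\ge\tfrac3{10}\bar W\right)\ge\frac1{100},\qquad\mathbb P(c_1>25\bar c_1)\le\frac3{625}.$$
As $\rho-1=W/c_1^2$ and $\bar\rho-1=\bar W/\bar c_1^{\,2}$, the stated inequality follows. It shows that $\bar\rho\to1$ is necessary. Sufficiency follows from (4.1), since $(d+1)/(d-1)\le3$. $\square$

## 5. Dominant eigenvalues and the model with intercept.

### 5.1. A bound using the two leading eigenvalues.

In the model of [3], much of $\bar\rho-1$ comes from the single eigenvalue associated with the intercept. It is then useful to treat $\mu_2$ separately. Define
$$\alpha=\frac{\mu_2}{a\mu_1}\left(1-\frac{\mu_2}{\mu_1}\right)^2,\qquad\gamma=\frac1{a\mu_1}\left(\frac1{d-1}\sum_{j\ge3}\mu_j+\frac{(n-1)\sigma^2}{R^2}\right),$$
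and
$$\Pi(\alpha,\gamma)=\frac2\pi\int_0^{\operatorname{arccot}\sqrt\alpha}\left(1-\frac\gamma{\cos^2\phi-\alpha\sin^2\phi}\right)_+^{(d-1)/2}d\phi .$$

**Theorem 5.1.** *Under the assumptions of Section 2, let $d\ge3$ and $a>0$. With probability at least $\Pi(\alpha,\gamma)$, the inequality $\rho\le1+a$ holds for all $\lambda\ge0$. Moreover,*
$$\Pi(\alpha,\gamma)\ge\frac2\pi\operatorname{arccot}\left(\sqrt\alpha\right)\left(1-\sqrt{\frac{2d\gamma}\pi}\right).\tag{5.1}$$

*Proof.* Put $\omega=(1-\mu_2/\mu_1)^2$. By Proposition 3.2, if $\rho>1+a$ for some $\lambda$, then almost surely
$$aw_1^2<\omega w_2^2+\sum_{j\ge3}w_j^2.\tag{5.2}$$

Write $(u_3,\dots,u_p)=\sqrt{1-u_1^2-u_2^2}\,(u_3',\dots,u_p')$. The vector $u'$ is uniform on the unit sphere of $\mathbb R^{d-1}$ and independent of $(u_1,u_2)$. Let $w_j'=R\sqrt{\mu_j}\,u_j'+\sigma e_j$ for $j\ge3$, with $u_j'=0$ for $j>p$. The variable $(x+\sigma e_j)^2$ is stochastically increasing in $|x|$. Conditioning on $u$, we see that the probability of (5.2) is at most $\mathbb P((u_1+\eta)^2<Y)$, where
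$$\eta=\frac{\sigma e_1}{R\sqrt{\mu_1}},\qquad Y=\frac{\omega w_2^2+\sum_{j\ge3}(w_j')^2}{aR^2\mu_1}.$$

Given $u_2$, the variables $u_1$, $\eta$ and $Y$ are independent, and $\mathbb E[Y\mid u_2]\le\alpha u_2^2+\gamma$. The conditional density of $u_1$ is proportional to $(1-u_2^2-x^2)^{(d-3)/2}$ on its support. It is even and nonincreasing in $|x|$. Therefore replacing $\eta$ by zero cannot decrease the probability, and the conditional distribution function of $u_1^2$ is concave on $[0,\infty)$. Jensen's inequality now gives
$$\mathbb P\big((u_1+\eta)^2<Y\big)\le\mathbb P(u_1^2<\alpha u_2^2+\gamma).$$

Write $u_1^2=T\cos^2\phi$ and $u_2^2=T\sin^2\phi$. The angle $\phi$ is uniform on $[0,\pi/2]$ and independent of $T$, and $\mathbb P(T\ge x)=(1-x)_+^{(d-1)/2}$ for $x\ge0$. Hence
$$\mathbb P(u_1^2\ge\alpha u_2^2+\gamma)=\Pi(\alpha,\gamma),\tag{5.3}$$
which proves the first assertion.

For (5.1), put $\phi_0=\operatorname{arccot}\sqrt\alpha$ and $\phi=s\phi_0$ with $0<s\le1$. Since $x\cot x$ decreases on $(0,\pi/2]$, the ratio $\sin(sx)/\sin x$ is nondecreasing there. Thus
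$$\cos^2\phi-\alpha\sin^2\phi=1-\frac{\sin^2(s\phi_0)}{\sin^2\phi_0}\ge\cos^2\frac{s\pi}2 .$$
Substitution in the integral gives
$$\Pi(\alpha,\gamma)\ge\frac{2\phi_0}\pi\,\Pi(0,\gamma)=\frac{2\phi_0}\pi\,\mathbb P(u_1^2\ge\gamma).$$
The density of $u_1$ is at most $\Gamma(\frac{d+1}2)/(\sqrt\pi\,\Gamma(\frac d2))\le\sqrt{d/(2\pi)}$. Hence $\mathbb P(u_1^2<\gamma)\le\sqrt{2d\gamma/\pi}$, as in [3, 5], and (5.1) follows. $\square$

**Remark 5.2.** For $d=2$, the theorem holds with $(\alpha,\gamma)$ replaced by $(\kappa\alpha,\kappa\gamma)$, where $\kappa=1+(n-1)^{-1/2}<2$. Only the step that conditions on $u_2$ must be changed. The inequality
$$w_2^2\le\kappa R^2\mu_2u_2^2+(1+\sqrt{n-1})\,\sigma^2e_2^2$$
gives $Y\le\kappa\alpha u_2^2+Y_0$, where $Y_0\ge0$ is independent of $(u_1,u_2,\eta)$ and $\mathbb EY_0\le\kappa\gamma$. Now $u_1$ is uniform on $[-1,1]$, and $u_2^2=\zeta(1-u_1^2)$ with $\zeta$ independent of $u_1$. For fixed $\zeta$ and $Y_0$, the set
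$$\left\{(x,\eta):|x|\le1,\ |x+\eta|\le\sqrt{\kappa\alpha\zeta(1-x^2)+Y_0}\right\}$$
is convex and centrally symmetric. Among its sections at fixed $\eta$, the one at $\eta=0$ is therefore longest. Its length is
$$2\min\left\{1,\sqrt{\frac{\kappa\alpha\zeta+Y_0}{1+\kappa\alpha\zeta}}\right\},$$
which is concave and nondecreasing in $Y_0$. By Jensen's inequality, the failure probability is at most $\mathbb P(u_1^2<\kappa\alpha u_2^2+\kappa\gamma)$.

### 5.2. Correlated covariates with intercept.

The information matrix used in [3] is
$$X^TX=\begin{bmatrix}n&0\\0&(n-1)\,[r_{ij}\sigma_i\sigma_j]_{i,j=1}^d\end{bmatrix},\qquad r_{ii}=1.\tag{5.4}$$
Suppose that $1-\delta\le r_{ij}\le1$ with $0\le\delta<1$, and let $S$ and $q$ be as in Section 1. The lower block has trace $(n-1)S$. Its Rayleigh quotient at $(\sigma_1,\dots,\sigma_d)^T$ is at least $(1-\delta)(n-1)S$, so its eigenvalues other than the largest sum to at most $\delta(n-1)S$. It follows that
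$$\alpha\le\frac{\max\{q,\delta\}}{a(1-\delta)},\qquad\gamma\le\frac1{a(1-\delta)}\left(\frac\delta{d-1}+\frac{\sigma^2}{R^2S}\right).$$
By (5.3), $\Pi$ is nonincreasing in both arguments. These inequalities thus give an explicit probability bound for every $\delta<1$, with no condition on $S$. For small $\delta$ we obtain a direct comparison with (1.1).

**Corollary 5.3.** *In the model (5.4), fix $n,d,R,\sigma,\sigma_1,\dots,\sigma_d$ and $a>0$. Fix also $c\in[1,2)$ if $d\ge3$, or $c\in[1,2/\kappa)$ if $d=2$. For all sufficiently small $\delta$,*
$$\mathbb P\left(\rho\le1+\frac ac\ \text{ for all }\lambda\ge0\right)\ge P_0(a).$$

*Proof.* We may assume $P_0(a)>0$. At $\delta=0$, the nonzero eigenvalues are $n$ and $(n-1)S$. If $q\le1$, the parameters corresponding to the tolerance $a/c$ are
$$\alpha=\frac{cq(1-q)^2}a,\qquad\gamma=\frac{c\sigma^2}{aR^2S}.$$
If $q>1$, they are smaller, by the factors $q^{-4}$ and $q^{-1}$ respectively. For $d\ge3$, the right-hand side of (5.1) is therefore at least $P_0(2a/c)>P_0(a)$. For $d=2$, the same argument gives $P_0(2a/(\kappa c))>P_0(a)$. By continuity of the eigenvalues, the strict inequality persists for small $\delta$. $\square$

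### 5.3. Sharpness of the general bound.

Equicorrelated designs with intercept are asymptotically the least favourable ones in Theorem 4.1.

**Theorem 5.4.** *(i) Fix $r\in(0,1)$ and $\lambda\ge0$. In (5.4), let $n=2d$, $R=d$, $\sigma=\sigma_j=1$ and $r_{ij}=r$ for $i\ne j$. As $d\to\infty$,*
$$\bar\rho\to\frac1r,\qquad\rho\to1+\frac{1-r}{r\,g_1^2}\quad\text{in distribution}.$$

*(ii) Let $a,h>0$ satisfy $F(h/a)\le0.1$. Then*
$$\lim_{d\to\infty}\ \sup\ \mathbb P(\rho>1+a)=F(h/a),$$
*where the supremum runs over all models of Section 2 with $d+1$ columns and all $\lambda\ge0$ such that $\bar\rho\le1+h$.*

*Proof.* (i) For large $d$, the nonzero eigenvalues are
$$\mu_1=(n-1)(1+(d-1)r),\qquad\mu_2=n,\qquad\mu_3=\dots=\mu_p=(n-1)(1-r).$$
Write $u=g/\|g\|$ with $g=(g_1,\dots,g_p)^T$. The noise is negligible, because $\|e\|^2/(nR^2)\to0$ in probability. By the law of large numbers,
$$\frac{w_1^2}{nR^2}\to rg_1^2,\qquad\frac1{nR^2}\sum_{j\ge2}w_j^2\to1-r$$
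in probability. Since $b_2/b_1\to0$, we obtain
$$\frac{c_0}{nR^2}\to rg_1^2+1-r,\qquad\frac{c_k}{nR^2b_1^k}\to rg_1^2\quad(k=1,2).$$
This gives the limit of $\rho$. The same calculation with $v_j$ in place of $w_j^2$ replaces $g_1^2$ by $1$, and gives the limit of $\bar\rho$.

(ii) By Theorem 4.1, the upper limit is at most $\max\{F(h/a),2\pi h/a\}=F(h/a)$. For $0<h'<h$, take $r=1/(1+h')$ in (i). These models satisfy $\bar\rho\le1+h$ for large $d$, and $\mathbb P(\rho>1+a)\to F(h'/a)$. Now let $h'\to h$. $\square$

## 6. Comparison with simulations.

We use the simulation reported in the middle block of [3, Table 7]; no new simulation was run. Its parameters are $d=R=100$, $n=2000$, $r=0.999$ and $\sigma=\sigma_j=1$. For the matrix (5.4), they give $a\alpha\approx9.815\cdot10^{-3}$ and $a\gamma\approx1.101\cdot10^{-5}$.

| $a$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Earlier bound (1.1) | 0.732 | 0.805 | 0.839 | 0.860 | 0.874 |
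| $\Pi(\alpha,\gamma)$, approximately | 0.781 | 0.843 | 0.871 | 0.888 | 0.900 |
| Frequency observed in [3] | 0.777 | 0.844 | 0.876 | 0.889 | 0.905 |

Table 1. *Probability of $\rho\le1+a$.*

Each frequency is based on 10000 trials, so its standard error is about $0.003$ to $0.004$. In this example, the bound of Theorem 5.1 agrees with the simulation up to sampling error.

## 7. Conclusions.

We have bounded the distribution of the index of proximity for an arbitrary design, with Gaussian noise and a regression vector uniform on a sphere. The results lead to the following observations.

- Whether $\rho$ tends to one is decided by the trace index. High correlation is not necessary. For example, $X^TX=nI_p$ gives $\bar\rho\le1+\sigma^2/R^2$.
- A large number of covariates does not by itself force $\rho$ to one. In Theorem 5.4(i), with $r=0.999$, the probability of $\rho\le1.1$ tends to about $0.92$. Since $P_0(a)\to1$ for these models, the remainder $\mathcal O(\delta)$ in [3] cannot be discarded when $d$ grows.
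- Optimality of (4.1) is proved as $d\to\infty$ and at confidence levels of at least 90%. We do not claim that the factor $(d+1)/(d-1)$ or the constant $2\pi$ is optimal.
- The theorems concern $\rho$ and do not bound the error of the extrapolation estimate. If $y$ lies outside the column space of $X$ and $X^Ty\ne0$, then $y^TB^{-2}y$ diverges as $\lambda\to0$, while $(\rho c_0)^3/c_1^2$ stays bounded. Small tuning parameters therefore need a separate analysis.
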